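\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp threshold for computing approximate d-stationary points
of smooth-minus-convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the oracle complexity of directional stationarity
(d-stationarity) for $\phi=g-h$ on $\R^n$, where $g$ is convex with $L$-Lipschitz
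gradient, $h$ is an arbitrary convex function, and the initial value exceeds the
infimum by at most $\Delta$. Accuracy is measured by the gap between $\phi$ and its
Moreau envelope with curvature $\lambda$. This gap is continuous and vanishes only at
d-stationary points. We present a scaled subgradient method with random probes, which
reaches a prescribed gap with probability at least $2/3$. For $\lambda\ge nL$ it reaches
the gap $\epsilon^2/(2(L+\lambda))$ after $O(L\Delta/\epsilon^2)$ oracle calls. In high
dimension this is optimal, and equals the cost of plain $\epsilon$-criticality. For every
$\lambda>0$, the randomized complexity of reaching a gap $\delta\le\Delta/(n+1)$ is
$(1+L/\lambda)^{n/2}$, up to the factor $\Delta/\delta$ and the squared logarithm of this
number. When $\Delta/\delta$ is also polynomial in $n$, polynomially many calls therefore
suffice if and only if $\lambda=\Omega(nL/\log n)$. For general scale matrices the power
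becomes a determinant. Finally, the polynomial upper bound extends to nonnegativity
constraints, but fails on a polytope defined by $2n-1$ inequalities.
\end{abstract}

\section{Introduction}
We consider the DC problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ \phi(x):=g(x)-h(x),
\end{equation}
in which $g$ and $h$ are convex, $\nabla g$ is Lipschitz with constant $L$, and $h$ is
known only through its values and one subgradient at each point. Let $\Delta$ be an upper
bound for $\phi(x^0)-\inf\phi$. For this class, Ferreira, Santos and Souza \cite{FSS}
introduced the boosted scaled subgradient method (BSSM), a relative of the boosted DC
algorithm \cite{AV}. In $O(\epsilon^{-2})$ iterations it finds an
\emph{$\epsilon$-critical} point, that is, a point $x$ with
$\|\nabla g(x)-w\|\le\epsilon$ for some $w\in\partial h(x)$.

Criticality is a weak guarantee, because $\phi$ may decrease steeply from a critical
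point. One test function in \cite{FSS} has $2^n$ critical points and a single local
minimizer. The boosted methods found the minimizer in the experiments, but the convergence
theory does not distinguish it from the other critical points. The condition that does is
\emph{d-stationarity}: $\phi'(x;d)\ge0$ for all $d$, or equivalently
$\partial h(x)=\{\nabla g(x)\}$. We ask how many oracle calls this condition costs.

The question needs a measure of accuracy. It is not enough to require
$\|\nabla g(x)-w\|\le\epsilon$ for all $w\in\partial h(x)$, since this may hold arbitrarily
close to a steep kink. We use the \emph{proximal gap}
\[
G_\lambda(x):=\phi(x)-\min_{y}\Big\{\phi(y)+\frac\lambda2\|y-x\|^2\Big\},
\qquad R_\lambda(x):=\sqrt{2(L+\lambda)G_\lambda(x)} .
\]
A point with $R_\lambda(x)\le\epsilon$ is $\epsilon$-critical, and for fixed $\lambda$
every limit of such points as $\epsilon\to0$ is d-stationary. The condition $G_\lambda=0$
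gets stronger as $\lambda$ decreases, and at $\lambda=0$ it is global optimality.
Evaluating $G_\lambda$ is in general a nonconvex problem, however large $\lambda$ is.

Our aim is to determine for which $\lambda$ the gap can be made small efficiently. The
method takes the scaled subgradient step of \cite{FSS} from the current iterate and from a
random point near it. It also evaluates $\phi$ at one \emph{probe}, a Gaussian
displacement whose variance is random and heavy tailed. With success probability $2/3$,
the results are the following.
\begin{enumerate}
\item For $\lambda\ge nL$, a point with $R_\lambda\le\epsilon$ is found after
$O(L\Delta/\epsilon^2)$ calls, with an absolute constant (Theorem~\ref{th:free}). In high
dimension this many calls are already necessary for $\epsilon$-criticality.
\item Let $\lambda>0$, $W=(1+L/\lambda)^{n/2}$ and $\delta\le\Delta/(n+1)$. A point with
$G_\lambda\le\delta$ is found after $O(W(1+\log W)^2\Delta/\delta)$ calls, and every
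randomized algorithm needs at least $W/7-1$ calls (Theorems~\ref{th:det}
and~\ref{th:lower}). Thus the threshold for polynomial complexity is
$\lambda\asymp nL/\log n$. If $LI$ and $\lambda I$ are replaced by positive definite
matrices $A$ and $H$, both bounds hold with $W=\det(I+H^{-1}A)^{1/2}$.
\item Under nonnegativity constraints, a bound polynomial in $n$ and $\Delta/\delta$ still
holds for $\lambda=\Omega(nL/\log n)$. On a certain polytope, exponentially many calls
are needed for every $\lambda\ge1$ and $\delta<1/(2n\lambda)$
(Theorems~\ref{th:orthant} and~\ref{th:pyramid}).
\end{enumerate}

Several methods are known to approach d-stationary points. When $h$ is the maximum of a
given finite list of smooth functions, Pang, Razaviyayn and Alvarado \cite{PRA} solve a
subproblem for every nearly active function, or for a randomly chosen one. Lu, Zhou and
Sun \cite{LZS} prove iteration bounds in that setting, for a stationarity notion closely
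related to ours. These methods need access to the nearly active functions, of which there
may be exponentially many. Positive spanning sets are used in \cite{ACV,BH}. Recent
randomized methods \cite{FY,GH,LHP,Niu} have cluster points that are almost surely
d-stationary, and \cite{GH} also retains the rate of the underlying method for its own
residual. We are not aware of earlier worst-case bounds, upper or lower, on the number of
subgradient calls for a measure that forces d-stationarity with general $h$.

The proofs draw on known ideas. The ratio $n/\log n$ comes from the geometry behind the
$\sqrt{n/\log n}$ barrier for approximating the diameter of a convex body \cite{BGK}. The
Gaussian change of measure in Lemma~\ref{le:probe} is related to proximal sampling
\cite{LST} and to Laplace approximations of Moreau envelopes \cite{OHW}. The volume
estimate in Theorem~\ref{th:free} is a weighted form of the contact-set argument of
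Aleksandrov and Jensen; see \cite[Appendix]{CIL}. Hiding a well from an oracle is a
classical device \cite{NY}.

Section~\ref{sec:pre} collects notation and known facts. Section~\ref{sec:prob} states the
assumptions and the properties of the gap. Section~\ref{sec:method} presents the method,
its complexity, and the lower bounds. Linear constraints are treated in
Section~\ref{sec:con}, and Section~\ref{sec:end} contains final remarks.

\section{Preliminaries}\label{sec:pre}
For a symmetric positive definite matrix $M$, written $M\succ0$, set
$\|x\|_M^2=\ip{Mx}{x}$. We write $a_+=\max\{a,0\}$, $|E|$ for Lebesgue measure, and
$N(c,\Sigma)$ for the Gaussian law. For convex $f:\R^n\to\R$ and $\eta\ge0$, let
\[
\partial_\eta f(x)=\{w:\ f(y)\ge f(x)+\ip{w}{y-x}-\eta\ \text{ for all }y\}.
\]
The first result serves only to interpret the gap.

\begin{theorem}[\cite{HU}]\label{th:HU}
Let $g,h:\R^n\to\R$ be convex. A point $x$ is a global minimizer of $g-h$ if and only if
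$\partial_\eta h(x)\subset\partial_\eta g(x)$ for all $\eta\ge0$.
\end{theorem}

A $\kappa$-Lipschitz map between subsets of $\R^n$ increases measure by at most the factor
$\kappa^n$ \cite[Section~2.4]{EG}. Applying this to superlevel sets gives the next lemma.

\begin{lemma}\label{le:area}
Let $P\subset\R^n$ be compact, let $\Psi:P\to\R^n$ be $\kappa$-Lipschitz, and let $f\ge0$
be continuous. Then $\int_{\Psi(P)}f\le\kappa^n\int_P f\circ\Psi$.
\end{lemma}

\begin{theorem}[\cite{CDHS}]\label{th:CDHS}
There are absolute constants $c_0,c_1>0$ with the following property. Let
$L\Delta/\epsilon^2\ge c_1$, and let $n$ be large enough in terms of this ratio. Suppose
that a randomized algorithm, using values and derivatives, finds with probability at least
$2/3$ a point with $\|\nabla f\|\le\epsilon$, for every smooth $f:\R^n\to\R$ with
$L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. Then it makes at least
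$c_0L\Delta/\epsilon^2$ queries in the worst case.
\end{theorem}

A \emph{Poisson process} of intensity $\iota>0$ is a random locally finite set
$\Pi\subset\R^n$. It misses a Borel set $E$ with probability $e^{-\iota|E|}$, and its
restrictions to disjoint sets are independent.

\section{The DC problem and assumptions}\label{sec:prob}
We study Problem~\eqref{eq:P} with a starting point $x^0$ and a matrix $A\succ0$, assuming
that:
\begin{enumerate}
\item[(H1)] $g,h:\R^n\to\R$ are convex;
\item[(H2)] $\phi(x^0)-\inf\phi\le\Delta<\infty$;
\item[(H3)] $g$ is differentiable and
$g(y)\le g(x)+\ip{\nabla g(x)}{y-x}+\frac12\|y-x\|_A^2$ for all $x,y$.
\end{enumerate}
If $\nabla g$ is $L$-Lipschitz, then (H3) holds with $A=LI$, so the class of \cite{FSS} is
covered. Write $\partial\phi(x)=\nabla g(x)-\partial h(x)$. By (H1) and (H3),
\begin{equation}\label{eq:maj}
\phi(y)\le\phi(x)+\ip{s}{y-x}+\tfrac12\|y-x\|_A^2
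\qquad\text{for all }x,y\text{ and all }s\in\partial\phi(x).
\end{equation}
An \emph{oracle call} at $x$ returns $g(x)$, $\nabla g(x)$, $h(x)$ and $w(x)$, where $w$ is
an arbitrary Borel selection of $\partial h$.

\begin{definition}
For $H\succ0$, set
\[
e_H(x)=\min_y\big\{\phi(y)+\tfrac12\|y-x\|_H^2\big\},\qquad
G_H=\phi-e_H,\qquad t(H)=\tfrac12\log\det(I+H^{-1}A).
\]
The minimum is attained by (H2), and a minimizer is called an \emph{$H$-proximal point} of
$x$. In the \emph{scalar case} $A=LI$, $H=\lambda I$, we write $e_\lambda$, $G_\lambda$ and
$R_\lambda=\sqrt{2(L+\lambda)G_\lambda}$.
\end{definition}

\begin{proposition}\label{pr:gap}
The following statements hold.
\begin{enumerate}
\item[(i)] $G_H$ is continuous, nonnegative, and zero at global minimizers.
\item[(ii)] For all $\eta\ge0$ and $w\in\partial_\eta h(x)$,
\begin{equation}\label{eq:eta}
\tfrac12\|\nabla g(x)-w\|^2_{(A+H)^{-1}}\le G_H(x)+\eta .
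\end{equation}
If $g$ is quadratic with Hessian $A$, then $G_H(x)$ is the least number with this property.
\item[(iii)] If $G_H(x^k)\to0$, then every cluster point of $(x^k)$ is d-stationary.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $e_H-\frac12\|\cdot\|_H^2$ is a finite infimum of affine functions, so it is
continuous. The rest of (i) is immediate. For $w\in\partial_\eta h(x)$ and any $u$,
\[
\phi(x+u)+\tfrac12\|u\|_H^2\le\phi(x)+\eta+\ip{\nabla g(x)-w}{u}+\tfrac12\|u\|^2_{A+H}.
\]
Minimizing over $u$ gives \eqref{eq:eta}. Now let $g$ be quadratic with Hessian $A$. For
each $u$, the display is an equality when $w\in\partial h(x+u)$ and
$\eta=h(x)-h(x+u)+\ip wu$, and then $w\in\partial_\eta h(x)$. This proves the second claim
of (ii). At a cluster point $\bar x$ as in (iii), item (i) gives $G_H(\bar x)=0$, and
\eqref{eq:eta} with $\eta=0$ gives $\partial h(\bar x)=\{\nabla g(\bar x)\}$.
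\end{proof}

\begin{remark}
In the scalar case, \eqref{eq:eta} reads
\begin{equation}\label{eq:etas}
\|\nabla g(x)-w\|^2\le R_\lambda(x)^2+2(L+\lambda)\eta
\qquad\text{for all }\eta\ge0,\ w\in\partial_\eta h(x).
\end{equation}
If $g$ is quadratic with Hessian $A$ and $H=\kappa A$, then $G_H(x)=0$ is equivalent to
$\partial_\eta h(x)\subset\partial_{(1+\kappa)\eta}\,g(x)$ for all $\eta\ge0$. Our results
therefore measure by what factor the global condition of Theorem~\ref{th:HU} must be
relaxed to become tractable.
\end{remark}

\begin{example}
Consider the test function of \cite{AV,FSS}, with $g(x)=\|x\|^2+\sum_ix_i$,
$h(x)=\|x\|_1$ and $L=2$. Its critical points form the set $\{-1,0\}^n$, and its minimizer
is $x^*=(-1,\dots,-1)$. Suppose that $R_\lambda(x)\le\epsilon\le1/(2+\lambda)$ and that
some $x_i\ge0$. Taking $\eta=0$ and $w_i=1$ in \eqref{eq:etas} gives $2x_i\le\epsilon$.
Changing $w_i$ to $-1$ gives an element of $\partial_\epsilon h(x)$, so
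$4\le\epsilon^2+2(2+\lambda)\epsilon$, which is false. Hence all $x_i$ are negative, and
\eqref{eq:etas} yields $\|x-x^*\|\le\epsilon/2$.
\end{example}

\begin{definition}
The \emph{randomized complexity} of a task is the least $Q$ such that some randomized
algorithm, making at most $Q$ oracle calls, completes it with probability at least $2/3$
on every instance satisfying (H1)--(H3). The algorithm knows $A$, $\Delta$ and the
parameters of the task. We write $\mathcal Q(H,\delta)$ for the randomized complexity of
finding $x$ with $G_H(x)\le\delta$.
\end{definition}

\section{Scaled subgradient method with random probes}\label{sec:method}
The scaled subgradient step with scale matrix $A$ is $S(x)=x-A^{-1}s(x)$, where
$s(x)=\nabla g(x)-w(x)$. By \eqref{eq:maj},
\begin{equation}\label{eq:step}
\phi(S(x))\le\phi(x)-\tfrac12\|s(x)\|^2_{A^{-1}} .
\end{equation}
Given $M\succ0$ and $\vartheta>0$, an \emph{$(M,\vartheta)$-probe} is the random vector
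\[
\pi=\sqrt T\,M^{-1/2}\xi,\qquad T=\frac{T_0}{U},\qquad T_0=\frac{\vartheta}{8(1+t(M))},
\]
where $\xi\sim N(0,I)$ and $U$ is an independent uniform variable on $(0,1)$.

\begin{algo}\label{alg}
Fix $M\succ0$, $\vartheta>0$, $r\ge0$ and an integer $K\ge1$. Perform Steps 1--3 for
$k=0,\dots,K-1$.
\begin{enumerate}
\item Draw $u^k\sim N(0,(r^2/n)I)$ and an $(M,\vartheta)$-probe $\pi^k$, independently of
each other and of the past.
\item Set $y^k=x^k+u^k$ and $z^k=x^k+\frac32u^k+\pi^k$.
\item Let $x^{k+1}$ be the first point of least $\phi$-value among $S(x^k)$, $S(y^k)$ and
$z^k$.
\end{enumerate}
Return $\hat x=y^j$, where $j$ is drawn independently and uniformly from
$\{0,\dots,K-1\}$.
\end{algo}

\begin{remark}
An iteration uses at most five oracle calls and solves no subproblem. The analysis uses
only that $\phi(x^{k+1})$ is at most the three values compared in Step~3. That step may
therefore be followed by any monotone improvement, such as the boosting line search of
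\cite{AV,FSS}.
\end{remark}

\subsection{Well definition and descent properties}
All steps are explicit, and $(\phi(x^k))$ is nonincreasing by \eqref{eq:step}. Let $D_k$ be
the conditional expectation of $\phi(x^k)-\phi(x^{k+1})$, given everything drawn before
iteration $k$. By (H2),
\begin{equation}\label{eq:budget}
D_k\ge0,\qquad\sum_{k<K}\E D_k\le\Delta .
\end{equation}
We first record some properties of proximal points.

\begin{lemma}\label{le:prox}
Let $p$ and $p'$ be $H$-proximal points of $x$ and $x'$, respectively.
\begin{enumerate}
\item[(i)] $\partial\phi(p)=\{H(x-p)\}$.
\item[(ii)] If $A=I$ and $H=\lambda I$, then
\[
R_\lambda(x)\le(1+\lambda)\|p-x\|,\qquad \|x-x'\|\le(1+1/\lambda)\|p-p'\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s\in\partial\phi(p)$. By \eqref{eq:maj}, the quadratic
\[
y\mapsto\phi(p)+\ip{s}{y-p}+\tfrac12\|y-p\|_A^2+\tfrac12\|y-x\|_H^2
\]
lies above $\phi+\frac12\|\cdot-x\|_H^2$ and agrees with it at its minimizer $p$. Hence its
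gradient vanishes at $p$, which is (i).

For (ii), put $v=p-x$. By (i) and \eqref{eq:maj},
$\phi(x)\le\phi(p)+(\lambda+\frac12)\|v\|^2$. Thus
$G_\lambda(x)\le\frac{1+\lambda}2\|v\|^2$, which is the first inequality. The same majorant
can be written as $\phi\le a+\frac12\|\cdot-q\|^2$, with $q=p+\lambda v$ and
$a=\phi(p)-\frac{\lambda^2}2\|v\|^2$. Taking envelopes gives
\[
e_\lambda(y)\le a+\frac{\lambda}{2(1+\lambda)}\|y-q\|^2\qquad\text{for all }y,
\]
with equality at $y=x$. Define $a'$ and $q'$ in the same way from $x'$ and $p'$. Comparing
the two bounds at $x$ and at $x'$, and adding, we get
\[
\|x-q\|^2+\|x'-q'\|^2\le\|x-q'\|^2+\|x'-q\|^2,
\]
that is, $\ip{q-q'}{x-x'}\ge0$. Since $q=(1+\lambda)p-\lambda x$, this says that
$\lambda\|x-x'\|^2\le(1+\lambda)\ip{p-p'}{x-x'}$. The Cauchy--Schwarz inequality finishes
the proof.
\end{proof}

The next lemma shows that a probe detects a low value of the envelope. It does so without
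knowing the direction of the proximal point or its distance.

\begin{lemma}\label{le:probe}
Let $x\in\R^n$ and $\ell\in\R$ satisfy $e_M(x)\le\ell-\vartheta$. If $\pi$ is an
$(M,\vartheta)$-probe and $t=t(M)$, then
\[
\E\big(\ell-\phi(x+\pi)\big)_+\ \ge\ \frac{\vartheta\,e^{-t}}{2000\,(1+t)^2}.
\]
\end{lemma}

\begin{proof}
After translations, assume that $x=0$ and $\ell=0$. Put $\tau=1+t$. Let $p$ be an
$M$-proximal point of $0$, and set
\[
b=-\phi(p),\qquad\gamma=-e_M(0)=b-\tfrac12\|p\|_M^2\ge\vartheta .
\]
By Lemma~\ref{le:prox}(i) and \eqref{eq:maj},
\[
\phi(z)\le B(z):=-b-\ip{Mp}{z-p}+\tfrac12\|z-p\|_A^2 .
\]
Expanding the squares gives $B(z)+\frac12\|z\|_M^2=-\gamma+\frac12\|z-p\|^2_{A+M}$. Hence,
for fixed $T$, the density of $N(0,TM^{-1})$ with respect to $N(p,T(A+M)^{-1})$ is
$e^{-t}\exp((B(z)+\gamma)/T)$. On the set $\{-2T\le B\le-T\}$ this density is at least
$e^{-t-2}$, and $-\phi\ge T$. The variable $T$ has density $T_0/T^2$ on $[T_0,\infty)$.
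Therefore, with $\zeta\sim N(0,(A+M)^{-1})$,
\begin{equation}\label{eq:sweep}
\E(-\phi(\pi))_+\ \ge\ T_0\,e^{-t-2}\ \E\int_{T_0}^\infty
\mathbf 1\Big\{1\le-\frac{B(p+\sqrt T\zeta)}{T}\le2\Big\}\frac{dT}{T}.
\end{equation}

We bound the integral for fixed $\zeta$. In terms of $\varrho=\sqrt{b/T}$,
\[
-\frac{B(p+\sqrt T\zeta)}{T}=\varrho^2-\alpha\varrho-\beta,\qquad
\alpha=-\frac{\ip{Mp}{\zeta}}{\sqrt b},\quad\beta=\tfrac12\|\zeta\|_A^2 .
\]
We have $\E\alpha^2\le\|p\|_M^2/b\le2$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of
$M^{-1}A$, then $2\E\beta=\sum_i\mu_i/(1+\mu_i)\le2t$. By Markov's inequality and the
symmetry $\zeta\mapsto-\zeta$, the event
\[
\alpha\ge0,\qquad\alpha^2+2\beta\le4\tau
\]
has probability at least $1/4$. On this event, let $\varrho_j$ be the positive root of
$\varrho^2-\alpha\varrho-\beta=j$, for $j=1,2$. Using
$\alpha\varrho_2\le(\alpha^2+\varrho_2^2)/2$, we find
\[
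\varrho_2^2\le\alpha^2+2\beta+4\le8\tau,\qquad
\varrho_2^2-\varrho_1^2=1+\alpha(\varrho_2-\varrho_1)\ge1 .
\]
The indicator in \eqref{eq:sweep} equals one for $T\in[b/\varrho_2^2,\,b/\varrho_1^2]$.
This interval lies in $[T_0,\infty)$, because $b\ge\vartheta$. So the integral is at least
\[
\log(\varrho_2^2/\varrho_1^2)\ge1-\varrho_1^2/\varrho_2^2\ge1/(8\tau).
\]
The right side of \eqref{eq:sweep} is thus at least $\vartheta e^{-t}/(256e^2\tau^2)$, and
$256e^2<2000$.
\end{proof}

\subsection{Iteration-complexity bounds}
The first bound holds for all scale matrices.

\begin{theorem}\label{th:det}
Assume (H1)--(H3). Let $H\succ0$, $\delta>0$ and $t=t(H)$. Run Algorithm~\ref{alg} with
$M=H$, $\vartheta=\delta$ and $r=0$. Then
\[
\Prob\big(G_H(\hat x)>\delta\big)\le\frac{2000\,(1+t)^2e^t\,\Delta}{K\delta}.
\]
In particular,
$\mathcal Q(H,\delta)\le5\big\lceil6000\,(1+t)^2\det(I+H^{-1}A)^{1/2}\Delta/\delta\big\rceil$.
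\end{theorem}

\begin{proof}
Here $y^k=x^k$ and $z^k=x^k+\pi^k$. If $G_H(x^k)>\delta$, then Lemma~\ref{le:probe} with
$\ell=\phi(x^k)$ gives $D_k\ge\delta e^{-t}/(2000(1+t)^2)$. Take expectations, sum over
$k$, and use \eqref{eq:budget}.
\end{proof}

In the scalar case, the target $R_\lambda\le\epsilon$ corresponds to
$\Delta/\delta=2(L+\lambda)\Delta/\epsilon^2$. At $\lambda=nL$, Theorem~\ref{th:det}
therefore gives $O(nL\Delta/\epsilon^2)$ calls. The random displacement $u^k$ removes the
factor $n$. The reason is that, if many points near $x^k$ have a large gap, then their
proximal points fill a set of comparable measure. A subgradient step from any point of that
set gains an amount of order $\epsilon^2/L$.

\begin{theorem}\label{th:free}
Assume (H1)--(H3) with $A=LI$, and let $\lambda\ge L$ and $\epsilon>0$. Run
Algorithm~\ref{alg} with
\[
r=\frac{\epsilon}{6L},\qquad M=\frac\lambda2I,\qquad\vartheta=Lr^2,\qquad
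K\ge4\cdot10^5\,e^{18nL/\lambda}\,\frac{L\Delta}{\epsilon^2}.
\]
Then $R_\lambda(\hat x)\le\epsilon$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
Dividing $g$, $h$, $\lambda$, $\epsilon$ and $\Delta$ by $L$ does not change the iterates,
so assume that $L=1$. Put $\nu=n/\lambda$. Condition on everything drawn before iteration
$k$, write $c=x^k$, and normalize $\phi(c)=0$. Let $\mu=N(c,(r^2/n)I)$ be the law of $y^k$,
and let $f$ be its density. We claim that
\begin{equation}\label{eq:claim}
\mu\{R_\lambda>\epsilon\}\le\frac19+2001\,e^{18\nu}\,\frac{D_k}{r^2}.
\end{equation}
By \eqref{eq:budget}, the claim gives
\[
\Prob(R_\lambda(\hat x)>\epsilon)\le\frac19
+\frac{2001\cdot36\,e^{18\nu}\Delta}{K\epsilon^2}<\frac13,
\]
which is the theorem.

If $\|s(c)\|>r/2$, then $D_k\ge r^2/8$ by \eqref{eq:step}, and \eqref{eq:claim} is trivial.
Assume from now on that $\|s(c)\|\le r/2$. Let $\Omega$ be the closed ball of radius $3r$
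about $c$. Markov's inequality gives $\mu(\Omega)\ge8/9$, and \eqref{eq:maj} gives
$\phi\le6r^2$ on $\Omega$. Define
\[
E_1=\big\{x:\ e_{\lambda/2}\big(c+\tfrac32(x-c)\big)\le-r^2\big\},\qquad
E_2=\{x\in\Omega\setminus E_1:\ R_\lambda(x)>\epsilon\}.
\]
It remains to bound the measures of these two Borel sets.

To bound $\mu(E_1)$, condition also on $y^k\in E_1$, and apply Lemma~\ref{le:probe} at the
point $c+\frac32u^k$ with $\ell=0$. Since $t(M)=\frac n2\log(1+2/\lambda)\le\nu$ and
$(1+\nu)^2e^\nu\le e^{3\nu}$, we obtain
\begin{equation}\label{eq:E1}
\mu(E_1)\le2000\,e^{3\nu}D_k/r^2 .
\end{equation}

To bound $\mu(E_2)$, take $x\in E_2$ and any $\lambda I$-proximal point $p$ of $x$. Put
$u=x-c$ and $v=p-x$. Then $\phi(p)\le\phi(x)-\frac\lambda2\|v\|^2$. By
Lemma~\ref{le:prox}, $s(p)=-\lambda v$ and $(1+\lambda)\|v\|>\epsilon$. Hence
\eqref{eq:step} and $\lambda\ge1$ give
\begin{equation}\label{eq:gain}
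\phi(S(p))\le\phi(x)-\frac{\lambda(1+\lambda)}2\|v\|^2\le6r^2-\frac{\epsilon^2}4\le-r^2 .
\end{equation}
Next we compare $f(p)$ with $f(x)$. We use $x\notin E_1$, take $p+u/2$ as a test point in
the definition of $e_{\lambda/2}(x+u/2)$, and apply \eqref{eq:maj} at $p$:
\begin{align*}
-r^2<\phi(p+u/2)+\frac\lambda4\|v\|^2
&\le\phi(p)-\frac\lambda2\ip vu+\frac18\|u\|^2+\frac\lambda4\|v\|^2\\
&\le\phi(x)+\frac18\|u\|^2-\frac\lambda4\big(\|v\|^2+2\ip vu\big).
\end{align*}
The last bracket equals $\|p-c\|^2-\|x-c\|^2$. Since $\phi(x)\le6r^2$ and $\|u\|\le3r$, it
is at most $34r^2/\lambda$. Therefore
\begin{equation}\label{eq:dens}
f(x)\le e^{17\nu}f(p).
\end{equation}

Now let $F\subset E_2$ be compact, and let $P$ be the set of all $\lambda I$-proximal
points of points of $F$. The set $P$ is bounded by (H2) and closed by continuity. By
Lemma~\ref{le:prox}(ii), the map $\Psi:P\to F$ sending $p$ to $x$ is well defined and
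$(1+1/\lambda)$-Lipschitz. It is onto. Lemma~\ref{le:area} and \eqref{eq:dens} yield
\[
\mu(F)\le(1+1/\lambda)^n\int_Pf(\Psi(p))\,dp\le e^{18\nu}\mu(P).
\]
By \eqref{eq:gain}, iteration $k$ decreases $\phi$ by at least $r^2$ whenever $y^k\in P$.
Thus $\mu(P)\le D_k/r^2$. Taking the supremum over $F$ gives
$\mu(E_2)\le e^{18\nu}D_k/r^2$. Together with \eqref{eq:E1}, this proves \eqref{eq:claim}.
\end{proof}

\begin{corollary}\label{co:free}
Let $A=LI$ and $\lambda\ge nL$. Suppose that $L\Delta/\epsilon^2$ exceeds a suitable
absolute constant, and that $n$ is large enough in terms of this ratio. Then the randomized
complexity of finding $x$ with $R_\lambda(x)\le\epsilon$ is $\Theta(L\Delta/\epsilon^2)$,
with absolute constants.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:free}. A function $f$ with $(L/2)$-Lipschitz gradient
equals $g-h$, where $h=\frac L4\|\cdot\|^2$ and $g=f+h$ satisfy (H1) and (H3). By
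\eqref{eq:etas}, $\|\nabla f\|\le R_\lambda$. So Theorem~\ref{th:CDHS} gives the lower
bound.
\end{proof}

\subsection{Lower bounds}
We now show that the determinant in Theorem~\ref{th:det} cannot be avoided. An algorithm is
free to choose its output, so we hide wells throughout the space. For $D>0$ and a locally
finite set $\Pi\subset\R^n$, let
\begin{equation}\label{eq:hard}
g=\tfrac12\|\cdot\|_A^2,\qquad
\phi_\Pi(x)=\min\Big\{0,\ \inf_{c\in\Pi}\big(\tfrac12\|x-c\|_A^2-D\big)\Big\},\qquad
h=g-\phi_\Pi .
\end{equation}
The function $h$ is finite, and it is the supremum of $g$ and of affine functions with
slopes $Ac$, $c\in\Pi$. Since $-D\le\phi_\Pi\le0$, assumptions (H1)--(H3) hold whenever
$D\le\Delta$. Put $E=\{u:\|u\|_A^2\le2D\}$. If $\Pi$ misses $x+E$, then $\phi_\Pi=0$ in a
neighborhood of $x$.

\begin{lemma}\label{le:hide}
Let $E'$ be a Borel set with $|E'|=W|E|<\infty$. Consider a randomized algorithm that makes
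at most $Q\le W/4-1$ calls. There is a locally finite $\Pi$ such that, with probability
greater than $1/3$, its output $\hat x$ on \eqref{eq:hard} satisfies
\[
\Pi\cap(\hat x+E)=\emptyset,\qquad\Pi\cap(\hat x+E')\ne\emptyset .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be a Poisson process of intensity $2/|E'|$. Fix the random seed of the algorithm,
and run it on the instance $h=g$. Let $\hat x$ be its output, and let $Z$ be the union of
the sets $x+E$ over its query points and $\hat x$. Then $Z$ does not depend on $\Pi$, and
$|Z|\le|E'|/4$. By independence, the probability that $\Pi$ misses $Z$ and meets
$(\hat x+E')\setminus Z$ is at least $e^{-1/2}(1-e^{-3/2})>1/3$. On this event, the run on
\eqref{eq:hard} receives the same answers and has the same output. Averaging over the seed
and using Fubini's theorem gives a suitable realization of $\Pi$.
\end{proof}

\begin{theorem}\label{th:lower}
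For all $A,H\succ0$ and $0<\delta<\Delta$,
\[
\mathcal Q(H,\delta)>\frac14\det(I+H^{-1}A)^{1/2}\Big(1-\frac\delta\Delta\Big)^{n/2}-1 .
\]
In particular, $\mathcal Q(H,\delta)>\frac17\det(I+H^{-1}A)^{1/2}-1$ when
$\delta\le\Delta/(n+1)$.
\end{theorem}

\begin{proof}
Take $D=\Delta$, $J=(A^{-1}+H^{-1})^{-1}$ and $E'=\{u:\|u\|_J^2<2(\Delta-\delta)\}$. Then
\[
|E'|/|E|=\det(I+H^{-1}A)^{1/2}(1-\delta/\Delta)^{n/2}.
\]
In the event of Lemma~\ref{le:hide}, $\phi_\Pi(\hat x)=0$ and there is
$c\in\Pi\cap(\hat x+E')$. Hence
\[
e_H(\hat x)\le\min_y\big\{\tfrac12\|y-c\|_A^2+\tfrac12\|y-\hat x\|_H^2\big\}-\Delta
=\tfrac12\|\hat x-c\|_J^2-\Delta<-\delta,
\]
so $G_H(\hat x)>\delta$. The last claim follows from $(n/(n+1))^{n/2}\ge e^{-1/2}>4/7$.
\end{proof}

Theorems~\ref{th:det} and~\ref{th:lower} together give the threshold.

\begin{corollary}\label{co:thr}
Let $A$, $H$, $\Delta$ and $\delta$ depend on $n$, with $n+1\le\Delta/\delta\le n^{O(1)}$.
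Then $\mathcal Q(H,\delta)$ is polynomially bounded in $n$ if and only if
$\log\det(I+H^{-1}A)=O(\log n)$. In the scalar case, this holds if and only if
$\lambda=\Omega(nL/\log n)$.
\end{corollary}

The threshold is not peculiar to the proximal gap. It also appears for a single tolerance
$\eta$, which plays the role of the activity tolerance in \cite{LZS,PRA}.

\begin{corollary}\label{co:eta}
Let $A=LI$, $\epsilon^2\le L\Delta$ and $0<\eta\le\epsilon^2/(8L)$, and put
$\chi=nL\eta/\epsilon^2$. Let $Q$ be the randomized complexity of finding $x$ such that
$\|\nabla g(x)-w\|\le\epsilon$ for all $w\in\partial_\eta h(x)$. Then
\[
\tfrac14e^{\chi/2}-1<Q\le O\big(e^{144\chi}L\Delta/\epsilon^2\big).
\]
\end{corollary}

\begin{proof}
For the upper bound, choose $\lambda$ with $L+\lambda=\epsilon^2/(4\eta)$. Then
$\lambda\ge\epsilon^2/(8\eta)\ge L$. Apply Theorem~\ref{th:free} with accuracy
$\epsilon/\sqrt2$, and use \eqref{eq:etas}.

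For the lower bound, take $D=\epsilon^2/(2L)$ and $E'=\{u:\frac L2\|u\|^2\le D+\eta\}$.
Then $|E'|/|E|=(1+2L\eta/\epsilon^2)^{n/2}\ge e^{\chi/2}$. In the event of
Lemma~\ref{le:hide}, some $c\in\Pi$ has $c-\hat x\in E'\setminus E$. The corresponding
affine minorant of $h$ is within $\eta$ of $h$ at $\hat x$. Thus
$Lc\in\partial_\eta h(\hat x)$, while $\|\nabla g(\hat x)-Lc\|>\epsilon$.
\end{proof}

\begin{remark}
In \eqref{eq:hard}, $g$ is a known quadratic, and the proof uses only the behavior of $h$
near the query points. These lower bounds therefore apply also to methods that solve the
convex subproblems of the DC algorithm exactly, or that receive the whole set
$\partial h(x)$.
\end{remark}

\section{DC programming with linear constraints}\label{sec:con}
In this section $\phi$ is minimized over a polyhedron $C$ that contains $x^0$. We take
$A=LI$, understand the infimum in (H2) over $C$, and set
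\[
G^C_\lambda(x)=\phi(x)-\min_{y\in C}\Big\{\phi(y)+\frac\lambda2\|y-x\|^2\Big\},
\qquad x\in C.
\]
This function is again continuous. If $G^C_\lambda(x)=0$, then $\phi'(x;y-x)\ge0$ for all
$y\in C$.

\subsection{Nonnegativity constraints}
A useful probe may now have to lie exactly on an unknown face of $C$. We achieve this by
replacing the Gaussian coordinates with Poisson ones.

\begin{theorem}\label{th:orthant}
Let $C=\R^n_+$, $\lambda>0$ and $0<\delta\le\Delta$. Under (H1)--(H3), a point $x\in C$
with $G^C_\lambda(x)\le\delta$ can be found with probability at least $2/3$ using
$O(n\,e^{32nL/\lambda}\Delta/\delta)$ evaluations of $\phi$ at feasible points.
\end{theorem}

\begin{proof}
Put $\theta=1+8nL/\lambda$. At the current point $x$, draw $U$ uniformly from $(0,1)$ and
set
\[
\rho=\sqrt{\frac{2\delta}{\lambda U}},\qquad m_i=x_i+\frac\rho{\sqrt n},\qquad
a_i=\frac{\rho^2}{\theta m_i}.
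\]
Let $z_i=a_iN_i$, where the $N_i$ are independent Poisson variables with means $m_i/a_i$.
Move to $z$ if $\phi(z)<\phi(x)$. We show that the expected decrease is at least
\begin{equation}\label{eq:pgain}
\frac{\delta\,e^{-4\theta}}{8\cdot272^2\,n}\qquad\text{whenever }G^C_\lambda(x)>\delta .
\end{equation}
The theorem then follows as in Theorem~\ref{th:det}, by returning a random iterate.

Let $p\in C$ attain the minimum that defines $G^C_\lambda(x)$. Put $v=p-x$ and
$b=\phi(x)-\phi(p)$. Then $b>\delta$ and $\lambda\|v\|^2\le2b$. With probability
$\delta/(2b)$ we have $2b\le\lambda\rho^2\le4b$. Fix such a $\rho$, and note that
$\|v\|\le\rho$.

Let $\mu$ be the law of $z$, and let $\tilde\mu$ be its law when the Poisson means are
changed to $p_i/a_i$. The second moment of the likelihood ratio of a Poisson law with mean
$\alpha\ge0$ with respect to one with mean $\alpha'>0$ is
$\exp((\alpha-\alpha')^2/\alpha')$. Since $\|p-m\|\le2\rho$,
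\begin{equation}\label{eq:chi}
\int\Big(\frac{d\tilde\mu}{d\mu}\Big)^2d\mu
=\exp\Big(\frac{\theta\|p-m\|^2}{\rho^2}\Big)\le e^{4\theta}.
\end{equation}
Under $\tilde\mu$, the vector $z$ has mean $p$, and its coordinates are independent with
variances
\[
\sigma_i^2=a_ip_i\le\frac{\rho^2}\theta\Big(1+\frac{\sqrt n\,|v_i|}\rho\Big).
\]
Thus $\sum_i\sigma_i^2\le2n\rho^2/\theta$ and $\max_i\sigma_i^2\le2\sqrt n\rho^2$.

Take $s\in\partial\phi(p)$. The argument of Lemma~\ref{le:prox}(i) gives
$s_i=-\lambda v_i$ whenever $p_i>0$. If $p_i=0$, then $z_i=0$ under $\tilde\mu$. Hence
\eqref{eq:maj} gives, $\tilde\mu$-almost surely,
\[
\phi(x)-\phi(z)\ge X:=b+\lambda\ip{v}{z-p}-\frac L2\|z-p\|^2 .
\]
By the variance bounds,
\[
\E_{\tilde\mu}X\ge b-\frac{Ln\rho^2}\theta\ge\frac b2,\qquad
\E_{\tilde\mu}X_+^2\le b^2+2\sqrt n\,\lambda^2\|v\|^2\rho^2\le17\sqrt n\,b^2 .
\]
Let $Z=\{z:\phi(x)-\phi(z)\ge b/4\}$. The Cauchy--Schwarz inequality gives
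\[
\tilde\mu(Z)\ge\frac{(b/4)^2}{\E_{\tilde\mu}X_+^2}\ge\frac1{272\sqrt n}.
\]
A second application, with \eqref{eq:chi}, gives $\mu(Z)\ge e^{-4\theta}\tilde\mu(Z)^2$.
The expected decrease is at least $\frac\delta{2b}\cdot\frac b4$ times the resulting bound
on $\mu(Z)$, which is \eqref{eq:pgain}.
\end{proof}

\begin{remark}
The theorem also covers $\phi+\alpha\|\cdot\|_1$ with $\alpha\ge0$, provided (H2) holds for
this sum. Apply it on $\R^{2n}_+$, with constant $2L$, to
$\phi(x'-x'')+\alpha\sum_i(x_i'+x_i'')$. Splitting a vector into its positive and negative
parts is nonexpansive. Hence the gap of $\phi+\alpha\|\cdot\|_1$ at $x'-x''$ is at most the
gap of the lifted problem at $(x',x'')$.
\end{remark}

\subsection{General polytopes}
No such bound holds for all the polyhedra allowed in \cite{FSS}. For $n\ge2$, consider the
pyramid
\[
C=\{(z,r)\in\R^{n-1}\times\R:\ |z_i|\le r\le1\ \text{ for all }i\},
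\]
which is defined by $2n-1$ linear inequalities. Oracle calls outside $C$ are permitted.

\begin{theorem}\label{th:pyramid}
On this pyramid, let $x^0=0$, $\Delta=3$, $\lambda\ge1$ and $\delta<1/(2n\lambda)$. The
randomized complexity of finding $x\in C$ with $G^C_\lambda(x)\le\delta$ is at least
$2^n/3-1$. This holds even for $g=0$ and polyhedral $h$ with Lipschitz constant $O(n)$.
\end{theorem}

\begin{proof}
Put $a=1/(n\lambda)$. For $\sigma\in\{-1,1\}^{n-1}$, define
\[
\omega=\sum_i(|z_i|-r)_+,\qquad\ell_\sigma=r+\sum_i(\sigma_iz_i-r),\qquad
h_\sigma=-r+4\max\{\omega,\ \ell_\sigma-a/8\}.
\]
Take $g=0$ and $h=h_\sigma$, and let the oracle return the subgradient of least norm. On
$C$ we have $\phi=r-4(\ell_\sigma-a/8)_+\ge-3$ and $\phi(0)=0$.

Say that $x=(z,r)$ \emph{matches} $\sigma$ if $\sigma_iz_i>0$ for all $i$. Each point
matches at most one $\sigma$. If $x$ does not match $\sigma$, then
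$\ell_\sigma(x)\le\omega(x)$. In that case $h_\sigma$ coincides with $h_0:=-r+4\omega$
near $x$.

A point $x\in C$ that does not match $\sigma$ has $\phi(x)=r$ and $\|x\|\le\sqrt n\,r$. We
check that its gap exceeds $\delta$. If $r\ge a$, the test point $y=(1-a/r)x$ has
$\phi(y)\le r-a$ and $\|y-x\|^2\le na^2$. If $r<a$, the test point $y=a(\sigma,1)$ has
$\phi(y)=-5a/2$ and $\|y-x\|^2\le4na^2$. In both cases $G^C_\lambda(x)\ge a/2>\delta$.

Now choose $\sigma$ uniformly, fix the seed of an algorithm that makes at most $Q$ calls,
and run it on $h_0$. Unless one of its queries or its output matches $\sigma$, the run on
$h_\sigma$ is the same and fails. The average success probability is therefore at most
$(Q+1)/2^{n-1}$, and it must be at least $2/3$.
\end{proof}

\section{Conclusions}\label{sec:end}
For unconstrained smooth-minus-convex problems, approximate d-stationarity with curvature
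$\lambda\ge nL$ has the same dimension-free complexity as approximate criticality. When
$n+1\le\Delta/\delta\le n^{O(1)}$, the curvature can be lowered to the order $nL/\log n$ at
polynomial cost, and no further. The exponential cost beyond this point is given by the
determinant $\det(I+H^{-1}A)^{1/2}$.

Some questions remain open. Theorems~\ref{th:det} and~\ref{th:lower} differ by the factor
$(1+t)^2\Delta/\delta$, so the joint dependence on dimension and accuracy is not determined
when $\lambda$ is much smaller than $nL$. The lower bounds concern oracle access, and
explicitly given functions $h$ may allow smaller curvatures. Finally, the constants have
not been optimized, and the method has not been tested numerically.

\end{document}
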